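\documentclass[]{article}
\usepackage{amsmath,amssymb,amsthm,mathptmx,enumerate}
\usepackage[titletoc,title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\title{A Cubic Law for Adaptive Random Search\\ with Estimation and Local Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For Hesitant Adaptive Search with Estimation, Linz and Zabinsky bound the number of noisy function evaluations by a cubic function of dimension. Their algorithm samples directly from level sets and accepts points according to their true values. We ask what the cost becomes when points are generated by local random steps and every decision rests on estimates. We consider all algorithms that take reflected Gaussian steps in a convex region and use observed values to choose the points to step from, the step sizes, and the replications. On every Lipschitz objective, such an algorithm needs order $\ln^3(1/\delta)$ evaluations to get a fixed margin below the $\delta$-quantile, even if $\delta^{-c}$ sample points are free of charge. On every convex Lipschitz objective, a two-point tournament comes within a fixed margin of that quantile with the same order of evaluations. Consequently, for every family of convex problems with exponentially small target sets and fixed parameters, the optimal cost in this class is exactly cubic in dimension. Algorithms that may use the coordinates of their points are known to need only quadratic cost.
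\end{abstract}

\section{Introduction}

Finite-time analyses of adaptive random search measure progress by the volume of a level set. Pure Adaptive Search and Hesitant Adaptive Search reach a level set of relative volume $\delta$ in $O(\ln(1/\delta))$ expected iterations, which is linear in the dimension $n$ for Lipschitz problems \cite{BW,ZS}. Linz and Zabinsky \cite{LZ} extend this analysis to objectives that must be estimated. Their Hesitant Adaptive Search with Estimation (HAS-E) uses $O(n^2)$ replications per iteration and $O(n^3)$ evaluations in total, with problem-dependent constants held fixed. They infer that sampling is a better use of effort than replication.

HAS-E is idealized in two ways. It samples from level sets, and it updates its incumbent by comparing true function values. An implementation usually perturbs a point it already has, and must then decide from noisy values whether the new point is better. This paper asks whether the exponent three means anything once both idealizations are removed. Can a better acceptance rule, a large population, or a sequential allocation of replications lower it, at least on some favorable objective? Can it be attained at all?

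We answer these questions for a class of algorithms that we call Selective Adaptive Search with Estimation (SAS-E). The main result is Theorem~\ref{thm:lower}. On a convex region of diameter $d$, for \emph{every} $L$-Lipschitz objective observed with noise variance $\sigma^2$, a SAS-E algorithm needs at least a constant times
\[
\left(\frac{\sigma}{Ld}\right)^2\ln^3\frac1\delta
\]
evaluations to get a margin below the $\delta$-quantile. The number of sample points, the dimension and the margin enter only through a logarithmic side condition. Theorem~\ref{thm:upper} attains the order $\sigma^2\ln^3(1/\delta)$ on every convex Lipschitz objective, with no dependence on $n$ and no further logarithms. Corollary~\ref{cor:cubic} concludes that the optimal cost is $\Theta(n^3)$.

Earlier lower bounds are of two kinds. Those of the first kind apply to all algorithms but concern a worst-case objective. Rajaraman and Han \cite{RH} prove that accuracy $\epsilon$ on convex problems can require order $\min\{n^{5/2}\epsilon^{-2},n^2\epsilon^{-4}\}$ evaluations. Obozov, Dvinskikh and Gasnikov \cite{ODG} show that $O(n^2\epsilon^{-4})$ evaluations suffice on every convex body, as do $\widetilde O(n^{2+1/\sqrt2}\epsilon^{-2})$. A cubic lower bound is therefore false for unrestricted algorithms, and our result separates them from SAS-E by a factor of $n$.

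Bounds of the second kind restrict the algorithm, as we do. J\"agersk\"upper \cite{Jag} proves bounds linear in $n$ for isotropic sampling without noise. With noise, Astete-Morales, Cauwet and Teytaud \cite{ACT} bound the convergence rate of evolution strategies that avoid large steps. Friedrich et al.\ \cite{FKKS} separate a particular mutation-based algorithm from one that uses recombination on a binary problem. Asymptotic progress rates for particular strategies on the noisy sphere \cite{Arnold} are consistent with a cubic cost. We know of no earlier cubic lower bound that covers all selection, replication and step-size rules, or that holds for each objective separately.

\section{Preliminaries}

Consider the problem
\begin{equation}\tag{$P$}
\min_{x\in S}f(x),
\end{equation}
where $S\subset\mathbb R^n$ is compact and convex, with nonempty interior and diameter $d$, and $f$ is $L$-Lipschitz in the Euclidean norm. Let $x_*$ be a minimizer and $y_*=f(x_*)$. An \emph{evaluation} at $x$ returns $f(x)$ plus an independent $N(0,\sigma^2)$ error, where $\sigma>0$. Each replication counts as one evaluation.

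Let $\zeta$ be the uniform distribution on $S$. For $0<\delta<1$, we write
\[
S_y=\{x\in S:f(x)\le y\},\qquad y_\delta=\min\{y:\zeta(S_y)\ge\delta\},\qquad \ell=\ln(1/\delta).
\]
Thus $\zeta(f<y_\delta)\le\delta\le\zeta(f\le y_\delta)$.

We recall the bounds for HAS-E in \cite[Theorem 3]{LZ}. With its bettering probability, confidence level and volume-ratio parameter $q$ fixed, HAS-E reaches $S_{y_*+\epsilon}$ in $O(1+\ln(1/\zeta(S_{y_*+\epsilon})))$ expected iterations. Each iteration uses
\begin{equation}\label{eq:LZ}
O\left(\frac{\sigma^2n^2}{(\mathcal K_q\,r_{y_*+\epsilon})^2}\right)
\end{equation}
replications, where $\mathcal K_q$ is a slope determined by the problem and $r_{y_*+\epsilon}$ is the radius of a ball inscribed in the target set.

We replace sampling from level sets by a Gaussian step that is reflected to stay feasible. For $x\in S$ and a continuous path $\omega$ starting at zero, let $\Gamma_t(x,\omega)=x+\omega_t+\phi_t$ be the solution of the Skorokhod problem in $S$. Here $\phi$ is continuous, has bounded variation, changes only when $\Gamma_t\in\partial S$, and satisfies
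\begin{equation}\label{eq:normal}
\langle z-\Gamma_t,\,d\phi_t\rangle\ge0\qquad\text{for all }z\in S.
\end{equation}
The solution exists and is unique \cite{Tanaka}. For a standard Brownian motion $B$, let $P_\tau(x,\cdot)$ be the distribution of $\Gamma_\tau(x,B)$, and write $P_\tau g(x)=\int g(x')P_\tau(x,dx')$. This is the Neumann heat kernel, and $\zeta(dx)P_\tau(x,dx')$ is symmetric in $x$ and $x'$ \cite{BH}. When $S$ is a box, one samples from $P_\tau(x,\cdot)$ by adding $N(0,\tau I)$ to $x$ and mirroring each coordinate back into its interval.

\section{Selective Adaptive Search with Estimation (SAS-E)}

A SAS-E algorithm keeps all the points it has created and refers to them by their indices. It learns about them only through evaluations.

\vspace{3mm}
\noindent\textbf{Selective Adaptive Search with Estimation (SAS-E)}
\begin{itemize}
\item \textbf{Step 0:} Create a point $X_1$ with distribution $\zeta$.
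\item \textbf{Step 1:} Choose and perform one of three operations.
\begin{enumerate}[(a)]
\item \emph{Restart.} Create a new point with distribution $\zeta$.
\item \emph{Step.} Choose an existing index $i$ and a variance $\tau\in(0,d^2]$. Create a new point, a \emph{child} of $i$, with distribution $P_\tau(X_i,\cdot)$.
\item \emph{Evaluate.} Choose an existing index $i$ and obtain one evaluation at $X_i$.
\end{enumerate}
\item \textbf{Step 2:} Either terminate or repeat Step 1.
\end{itemize}

Every choice is a measurable function of the values observed so far and an independent random seed. The rule that makes the choices is otherwise arbitrary, and may be designed with full knowledge of $S$, $f$ and $\sigma$. A step of variance larger than $d^2$ is obtained by composing several steps. The algorithm has \emph{budget} $(N,T)$ if it never creates more than $N$ points or makes more than $T$ evaluations. It \emph{reaches} a set if one of its points lies in that set. It need not know which one.

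With this generator, the class includes improving random search, simulated annealing with any cooling schedule, backtracking, and population methods without recombination. Each may be combined with any ranking-and-selection procedure and any step-size rule based on observed values. The class excludes methods that compute with coordinates, for example by averaging points or estimating gradients. A bound that holds for each objective separately needs some restriction of this kind, since an unrestricted algorithm could simply start at $x_*$.

The analysis compares SAS-E with a single diffusion. Call a function $v\ge0$ on $S$ \emph{$K$-log-Lipschitz} if $v(x')\le e^{K|x-x'|}v(x)$ for all $x,x'\in S$. A \emph{$K$-diffusion} is a process
\[
Y_t=\Gamma_t\Big(Y_0,\;W+\int_0^{\cdot}b_s\,ds\Big),
\]
where $W$ is a Brownian motion in some filtration, $b$ is progressively measurable with $|b_s|\le K$, and $Y_0$ is known at time zero and has a $K$-log-Lipschitz density with respect to $\zeta$. The drift may be chosen with exact knowledge of the current position.

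\begin{theorem}\label{thm:compare}
For every SAS-E algorithm with budget $(N,T)$, every closed set $A\subset S$, and every $K>0$,
\[
P(\text{the algorithm reaches }A)\le N\exp\left(\frac{2L^2T}{\sigma^2K^2}\right)\sup_Y P\big(Y_t\in A\text{ for some }t\le Nd^2\big),
\]
where the supremum is over all $K$-diffusions.
\end{theorem}

\noindent\textbf{Proof:} See Appendix~\ref{app:compare}.
\vspace{2mm}

The proof interrupts the algorithm at a random evaluation and follows the ancestry of the point being evaluated. Only evaluations among the descendants of a point depend on the step that created it. Each such evaluation also raises the probability that the interruption occurs among those descendants. The two effects are proportional, and this limits how strongly selection can bias the step.

A diffusion needs drift of order $\ell/d$ to concentrate on a set of relative volume $\delta$. With a sufficiently small multiple of that drift, its probability of being in the set is $e^{-\Omega(\ell)}$. Theorem~\ref{thm:compare} then forces $L^2T/(\sigma K)^2$ to be at least of order $\ell$, which produces the cube.

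\begin{theorem}\label{thm:lower}
Consider any problem $(P)$, and let $0<\delta<1$ and $0<\eta\le Ld$. Every SAS-E algorithm with budget $(N,T)$ reaches $S_{y_\delta-\eta}$ with probability at most
\begin{equation}\label{eq:lower}
8N^2(n+\ell)\left(\frac{Ld}{\eta}\right)^2\exp\left(-\frac{\ell}{8}+\frac{128\,L^2d^2\,T}{\sigma^2\ell^2}\right).
\end{equation}
In particular, if this probability is at least $1/2$ and $16N^2(n+\ell)(Ld/\eta)^2\le\delta^{-1/16}$, then
\begin{equation}\label{eq:cube}
T\ge\frac{1}{2048}\left(\frac{\sigma}{Ld}\right)^2\ln^3\frac1\delta.
\end{equation}
\end{theorem}

\noindent\textbf{Proof:} See Appendix~\ref{app:lower}.
\vspace{2mm}

The theorem makes no assumption on the shape of the level sets, and $f$ need not be convex. If the target lies in a small interior ball, the radius of that ball can replace the diameter $d$.

\begin{theorem}\label{thm:local}
Consider any problem $(P)$ with $n\ge9$, and suppose that $S$ contains the ball of radius $2\rho$ about a point $z$. If a SAS-E algorithm with budget $(N,T)$ reaches $\{x:|x-z|\le\rho\}$ with probability at least $1/2$, and $2(Nnd/\rho)^2\le e^{n/20}$, then
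\[
T\ge\frac{\sigma^2n^3}{2560\,(L\rho)^2}.
\]
\end{theorem}

\noindent\textbf{Proof:} See Appendix~\ref{app:local}.
\vspace{2mm}

This bound has the form of $n$ iterations at the replication count \eqref{eq:LZ}, with a slope times a radius in the denominator. For $f(x)=L|x-z|$ and target $S_{y_*+\epsilon}$, it is of order $\sigma^2n^3/\epsilon^2$.

\section{Tournament Adaptive Search with Estimation (TAS-E)}

We now give a member of the SAS-E class that attains the cubic order. Its parameters are a variance $\tau$, a number of replications $R$, and a number of iterations $k_*$.

\vspace{3mm}
\noindent\textbf{Tournament Adaptive Search with Estimation (TAS-E)}
\begin{itemize}
\item \textbf{Step 0:} Draw $X_0$ from $\zeta$, and let $k=0$.
\item \textbf{Step 1:} Draw $V_k$ from $P_\tau(X_k,\cdot)$, without evaluating it. Draw two independent points from $P_\tau(V_k,\cdot)$ and evaluate each $R$ times. Let $X_{k+1}$ be the one with the smaller sample mean.
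\item \textbf{Step 2:} Increase $k$ by one. If $k=k_*$, return $X_k$; otherwise repeat Step 1.
\end{itemize}

The intermediate point $V_k$ makes TAS-E an approximation to the proximal sampler \cite{CCSW,LST} for a Boltzmann distribution, whose temperature is set by the estimation error. That sampler has been studied with heat kernels \cite{GBM}, for Lipschitz potentials \cite{FYC,GLL}, and with stochastic queries \cite{CCDR,GLL}. What we need to show is that one noisy comparison is an adequate substitute for its conditional sampling step, and that $O(\ell)$ iterations suffice on any convex region. We claim no advantage over unrestricted methods such as those of \cite{ODG}.

\begin{theorem}\label{thm:upper}
Suppose that $f$ in $(P)$ is convex. Let $\ell=\ln(1/\delta)\ge1$ and $0<\epsilon\le\min\{Ld,\sigma\ell\}$. Set
\[
R=\left\lceil\frac{51\sigma^2\ell^2}{\epsilon^2}\right\rceil,\qquad
\beta=\frac1\sigma\sqrt{\frac R\pi},\qquad
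\tau=\frac{\ell^2}{320\,\beta^4L^4d^2},\qquad
k_*=\left\lceil\frac{16d^2}{\tau\ell}\right\rceil.
\]
Then TAS-E returns a point of $S_{y_\delta+\epsilon}$ with probability at least $1-2\delta$. For an absolute constant $C$, its budget satisfies
\[
N\le C\left(\frac{Ld}{\epsilon}\right)^4\ln\frac1\delta,\qquad
T\le C\left(\frac{Ld}{\epsilon}\right)^4\left(\frac\sigma\epsilon\right)^2\ln^3\frac1\delta.
\]
\end{theorem}

\noindent\textbf{Proof:} See Appendix~\ref{app:upper}.
\vspace{2mm}

Together, the lower and upper bounds determine the dependence on dimension when the other parameters are held fixed, as they are in \cite[Corollary 4]{LZ}.

\begin{corollary}\label{cor:cubic}
Fix positive $L,d,\sigma,c$ and $0<\epsilon\le Ld$. Consider any sequence of problems $(P)$, indexed by dimension, with $f$ convex and $\zeta(S_{y_*+\epsilon})\le e^{-cn}$. For all large $n$, the following hold.
\begin{enumerate}[(i)]
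\item Every SAS-E algorithm with $N\le e^{cn/40}$ that reaches $S_{y_*+\epsilon}$ with probability at least $1/2$ has $T=\Omega(n^3)$.
\item TAS-E returns a point of $S_{y_*+\epsilon}$ with probability at least $1-2^{1-n}$, using $N=O(n)$ and $T=O(n^3)$.
\end{enumerate}
Hence the least total budget $N+T$ that gives success probability $1/2$ is $\Theta(n^3)$. Part (i) also holds for nonconvex $f$, provided that $\zeta(S_{y_*+2\epsilon})\le e^{-cn}$.
\end{corollary}

\noindent\textbf{Proof:} For (i), let $\eta=\epsilon/n$ and $\delta=e^{1-cn}$. If $f$ is convex, contraction toward $x_*$ by the factor $(1+1/n)^{-1}$ maps $S_{y_*+\epsilon+\eta}$ into $S_{y_*+\epsilon}$. Therefore $\zeta(S_{y_*+\epsilon+\eta})\le(1+1/n)^ne^{-cn}<\delta$. In the nonconvex case, $\zeta(S_{y_*+\epsilon+\eta})<\delta$ follows directly from the hypothesis. In both cases $y_\delta-\eta>y_*+\epsilon$. The side condition of Theorem~\ref{thm:lower} holds for large $n$, so \eqref{eq:cube} applies.

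For (ii), contraction toward $x_*$ by the factor $\epsilon/(2Ld)$ maps $S$ into $S_{y_*+\epsilon/2}$. Thus $y_\delta\le y_*+\epsilon/2$ for $\delta=(\epsilon/(2Ld))^n$. Apply Theorem~\ref{thm:upper} with $\epsilon/2$ in place of $\epsilon$. \hfill\qedsymbol
\vspace{2mm}

The lower bound also applies to the expected number of operations until the target is first reached. Indeed, by Markov's inequality, stopping after twice that number leaves a success probability of at least $1/2$.

\section{Discussion and Conclusion}

The exponent three, which appears in \cite{LZ} in an upper bound for an idealized algorithm, is the exact exponent for search by Gaussian steps and noisy selection on convex problems. It is a lower bound on all Lipschitz problems with exponentially small targets. The quantity that is cubed is the logarithm of the volume ratio, the same quantity that counts the iterations of Pure Adaptive Search.

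The results also qualify the advice to favor sampling over replication. In the setting of Corollary~\ref{cor:cubic}, $O(n)$ points with $O(n^2)$ replications each already give the optimal order. Spreading the evaluations over many more points, or allocating them sequentially, saves at most a factor independent of $n$. A better exponent requires a different generator or use of the positions of the points. The quadratic bound in \cite{ODG} shows that unrestricted algorithms do gain a factor of $n$.

Several questions remain. The bounds in Theorems~\ref{thm:lower} and~\ref{thm:upper} agree in $\sigma$ and $\delta$ but differ by a factor of order $(Ld/\epsilon)^6$, so we have not determined the dependence on accuracy. Our proofs use properties of the reflected Gaussian kernel and do not cover the Hit-and-Run generator. Finally, Single Observation Adaptive Search \cite{SOSA} pools observations from nearby points and so lies outside SAS-E. It would be useful to know whether this limited use of position is enough to lower the exponent.

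\clearpage
\begin{appendices}

\section{Proofs for the SAS-E Lower Bounds}

\subsection{A Lemma on the Generator}

The following facts are known, and we include their short derivations. Part (i) goes back to Tanaka \cite{Tanaka}. The first inequality in (ii) is Wang's Harnack inequality \cite{Wang}, proved here by the coupling of \cite{ATW}.

\begin{lemma}\label{lem:kernel}
Let $x,x'\in S$ and $\tau>0$.
\begin{enumerate}[(i)]
\item For every continuous $\omega$ and absolutely continuous $h$, both starting at zero,
\[
|\Gamma_\tau(x,\omega+h)-\Gamma_\tau(x',\omega)|\le|x-x'|+\int_0^\tau|\dot h_s|\,ds.
\]
\item For bounded measurable $g$, the function $P_\tau g$ is Lipschitz, and
\[
(P_\tau g(x'))^2\le e^{|x-x'|^2/\tau}P_\tau(g^2)(x),\qquad
|\nabla P_\tau g|^2\le\frac{P_\tau(g^2)-(P_\tau g)^2}{\tau}.
\]
\item If $X\sim P_\tau(x,\cdot)$, then $Ee^{s(f(X)-Ef(X))}\le e^{s^2L^2\tau/2}$ for all real $s$.
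\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:} Let $\Delta_t$ be the difference of the two solutions in (i). It has bounded variation, and by \eqref{eq:normal} neither reflection term increases $|\Delta_t|^2$. Hence $d|\Delta_t|^2\le2|\Delta_t||\dot h_t|\,dt$, which gives (i).

For (ii), let $X_t=\Gamma_t(x,B)$. Run a reflected process $X'$ from $x'$ with the same $B$ and an added drift of length $|x-x'|/\tau$ directed toward $X_t$. Turn the drift off when the processes meet. The drift is locally Lipschitz before then, so the pair is well defined \cite{Tanaka}. By \eqref{eq:normal}, their distance decreases at rate at least $|x-x'|/\tau$ until they meet, and so $X'_\tau=X_\tau$. Girsanov's theorem gives a density $D$ with $ED=1$, $ED^2\le e^{|x-x'|^2/\tau}$ and $P_\tau g(x')=E[Dg(X_\tau)]$. The Cauchy--Schwarz inequality gives the first claim. Applied to $E[(D-1)(g(X_\tau)-P_\tau g(x))]$, it gives
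\[
|P_\tau g(x')-P_\tau g(x)|^2\le\big(e^{|x-x'|^2/\tau}-1\big)\operatorname{Var}g(X_\tau),
\]
which implies the remaining claims.

By (i), the functional $\omega\mapsto f(\Gamma_\tau(x,\omega))$ is $L\sqrt\tau$-Lipschitz with respect to the Cameron--Martin norm. Part (iii) is then the Gaussian concentration inequality \cite{Ledoux}. \hfill\qedsymbol

\subsection{A Lemma on Selection}

We may assume that the algorithm creates exactly $N$ points, by appending restarts. Fix an index $i\le N$ and a number $0<r<1$, and define an \emph{interrupted run} as follows. After the algorithm terminates, let it request evaluations at $X_i$ forever. At every request, original or appended, toss an independent coin. With probability $r$ the run ends and the request is not answered. Let $U$ be the index of the point at which this last request was made.

If the first $T$ coins do not end the run, then the original algorithm is completed and $U=i$. The coins are independent of the uninterrupted algorithm, so
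\begin{equation}\label{eq:interrupt}
P(X_i\in A)\le(1-r)^{-T}P(X_U\in A),
\end{equation}
where the left side refers to the uninterrupted algorithm.

Give each index $j$ its own independent Brownian path $B^j$ and uniform point. If $j$ is created by a step of variance $\tau$ from $x$, then $X_j=\Gamma_\tau(x,B^j)$. If it is created by a restart, then $X_j$ is its uniform point. Let $H_j$ be the complete history at the moment when the algorithm has decided how to create $j$, but $X_j$ has not been drawn. It contains that decision, the seed, and all earlier coins, observations, positions and driving paths.

Call $j$ and its descendants the \emph{family} of $j$. For a given history $H_j$ and any $x\in S$, let $w_j(x)$ be the probability that $U$ belongs to the family of $j$ when the run is continued with $X_j=x$.

\begin{lemma}\label{lem:selection}
For every history $H_j$, the function $w_j$ is $K$-log-Lipschitz with $K=\sqrt2\,L/(\sigma\sqrt r)$.
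\end{lemma}

The proof uses the change-of-measure argument familiar from bandit problems \cite{KCG}, and the interruption plays the role of discounting in \cite{Gittins}. Following lines of descent is a standard device for evolutionary algorithms without noise, as in \cite{LY}.

\vspace{2mm}
\noindent\textbf{Proof:} Condition also on the Brownian paths and uniform points of all indices larger than $j$, and write $w(x)$ for the resulting conditional probability. It suffices to prove the claim for $w$, since an average of $K$-log-Lipschitz functions is $K$-log-Lipschitz.

Let $Q_x$ be the distribution of the remaining coins and observations, up to the end of the run, when $X_j=x$. A given sequence of coins and observations produces the same decisions under $x$ and $x'$, and hence the same parents and variances. Points outside the family of $j$ then have the same positions in both cases. By Lemma~\ref{lem:kernel}(i), the two positions of a point in the family differ by at most $|x-x'|$.

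Let $M$ be the number of requests made in the family of $j$. The chain rule for relative entropy gives
\[
\operatorname{KL}(Q_x\,\|\,Q_{x'})\le\frac{L^2|x-x'|^2}{2\sigma^2}\,E_{Q_x}M.
\]
Each request ends the run with probability $r$, whatever has happened before. Summing over requests gives the identity
\[
w(x)=r\,E_{Q_x}M.
\]
Relative entropy is at least $\int(\sqrt{dQ_x}-\sqrt{dQ_{x'}})^2$. This in turn is at least $(\sqrt{Q_x(G)}-\sqrt{Q_{x'}(G)})^2$ for any event $G$. Taking $G$ to be the event that $U$ is in the family of $j$, we obtain
\[
\Big(\sqrt{w(x')}-\sqrt{w(x)}\Big)^2\le\frac{L^2|x-x'|^2}{2\sigma^2r}\,w(x)=\frac{K^2|x-x'|^2}{4}\,w(x).
\]
Therefore $w(x')\le(1+K|x-x'|/2)^2\,w(x)\le e^{K|x-x'|}w(x)$. \hfill\qedsymbol

\subsection{Proof of Theorem~\ref{thm:compare}}\label{app:compare}

First let $K$ and $r$ be related as in Lemma~\ref{lem:selection}. Let $J_0,J_1,\ldots,J_\kappa=U$ be the line of descent of $U$. Thus $J_0$ was drawn from $\zeta$, and $J_k$ is a child of $J_{k-1}$. Write $\tau_k$ for the variance of the step that created $J_k$, and $\omega^k$ for its driving path on $[0,\tau_k]$. We show that these paths join to drive a $K$-diffusion.

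\vspace{2mm}
\noindent\emph{The distribution of one step.} The event $\{\kappa\ge k,\ J_k=j\}$ is the intersection of two events. One is that $j$ is created and has exactly $k$ proper ancestors, which is determined by $H_j$. The other is that $U$ belongs to the family of $j$, which has probability $w_j(X_j)$ given $H_j$ and the randomness that creates $j$.

Let $k\ge1$. By Bayes' rule, given $\kappa\ge k$, $J_k=j$ and $H_j$, the path $\omega^k$ has density
\[
\frac{w_j(\Gamma_\tau(x,\omega))}{P_\tau w_j(x)},\qquad x=X_{J_{k-1}},\quad\tau=\tau_k,
\]
with respect to Wiener measure. Histories with $w_j\equiv0$ contribute no probability. The history $H_j$ determines
\begin{equation}\label{eq:past}
X_{J_0},\quad(\tau_1,\omega^1),\ \ldots,\ (\tau_{k-1},\omega^{k-1}),\quad\tau_k,
\end{equation}
and these determine $x$ and $\tau$. Now average over $j$ and $H_j$. Given $\kappa\ge k$ and \eqref{eq:past}, the path $\omega^k$ has a density $F(\omega)=v(\Gamma_\tau(x,\omega))$, where $v$ is $K$-log-Lipschitz by Lemma~\ref{lem:selection}. The same argument with $k=0$ shows that $X_{J_0}$ has a $K$-log-Lipschitz density with respect to $\zeta$.

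\vspace{2mm}
\noindent\emph{Representation by a drift.} We have $e^{-Kd}\le F\le e^{Kd}$, and Lemma~\ref{lem:kernel}(i) gives
\[
|\ln F(\omega+h)-\ln F(\omega)|\le K\int_0^\tau|\dot h_s|\,ds.
\]
A bounded functional that is Lipschitz in Cameron--Martin directions has a bounded Malliavin derivative \cite{ES}. Testing the last inequality on a countable dense set of directions shows that $|D_sF|\le KF$ for almost every $(s,\omega)$.

Let $F_s=E[F\mid\mathcal F_s]$, under Wiener measure and its natural filtration. The Clark--Ocone formula \cite{Nualart} gives
\[
dF_s=F_s\langle b_s,d\omega_s\rangle,\qquad b_s=\frac{E[D_sF\mid\mathcal F_s]}{F_s},\qquad|b_s|\le K.
\]
By Girsanov's theorem, $\omega_t-\int_0^tb_s\,ds$ is a Brownian motion under the measure with density $F$. (The process $b$ is the F\"ollmer drift \cite{Follmer}.)

\vspace{2mm}
\noindent\emph{Joining the steps.} Concatenate the increments of $\omega^1,\ldots,\omega^\kappa$, and continue with an independent Brownian motion. Use the filtration that reveals $X_{J_0}$ at time zero and reveals the concatenated path as time passes. At time $\tau_1+\cdots+\tau_{k-1}$, let it also reveal whether $\kappa\ge k$ and, if so, the value of $\tau_k$.

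Conditionally on the information at its start, each of these at most $N$ pieces is a Brownian motion plus a drift bounded by $K$. The whole path therefore has the form $W+\int b\,ds$, where $W$ is a Brownian motion in this filtration and $|b|\le K$. Reflecting it from $X_{J_0}$ gives a $K$-diffusion $Y$. By uniqueness for the Skorokhod problem, $Y_{\tau_1+\cdots+\tau_k}=X_{J_k}$ for every $k\le\kappa$. In particular, $Y$ visits $X_U$ by time $Nd^2$. Summing \eqref{eq:interrupt} over $i$ yields
\begin{equation}\label{eq:almost}
P(\text{the algorithm reaches }A)\le N(1-r)^{-T}\sup_YP\big(Y_t\in A\text{ for some }t\le Nd^2\big).
\end{equation}

Finally, let $K>0$ be arbitrary and put $r_0=2L^2/(\sigma K)^2$. For an integer $m>r_0$, simulate each evaluation by the mean of $m$ evaluations of variance $m\sigma^2$. Apply \eqref{eq:almost} to this simulation with $r=r_0/m$. Lemma~\ref{lem:selection} gives the prescribed $K$, and the factor $(1-r)^{-T}$ becomes $(1-r_0/m)^{-mT}$. This tends to $e^{r_0T}$ as $m\to\infty$. \hfill\qedsymbol

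\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $Y$ be a $K$-diffusion with $K=\ell/(8d)$. Let $G=\{x\in S:f(x)<y_\delta\}$, so that $\zeta(G)\le\delta$. We first show that
\begin{equation}\label{eq:fixedtime}
P(Y_t\in G)\le e^{Kd}\delta^{1/4}=e^{-\ell/8}\qquad\text{for every }t\ge0.
\end{equation}
Put $t_0=d/K$, and let $Q$ be the measure that removes the drift on the interval $[\max\{t-t_0,0\},t]$ by Girsanov's theorem. Since $E_Q(dP/dQ)^2\le e^{K^2t_0}=e^{Kd}$, we have
\[
P(Y_t\in G)\le e^{Kd/2}\,Q(Y_t\in G)^{1/2}.
\]
Suppose that $t\le t_0$. The density of $Y_0$ is at most $e^{Kd}$, and $\zeta$ is invariant under $P_t$. Hence $Q(Y_t\in G)\le e^{Kd}\delta$.

Suppose instead that $t>t_0$. Then $Q(Y_t\in G)\le\sup_{x'}P_{t_0}(x',G)$. Apply the first inequality of Lemma~\ref{lem:kernel}(ii) to the indicator of $G$, and average over $x\sim\zeta$. This gives $P_{t_0}(x',G)^2\le e^{d^2/t_0}\delta=e^{Kd}\delta$. In both cases \eqref{eq:fixedtime} follows.

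We next pass from fixed times to the first time $t_*$ at which $Y$ enters $S_{y_\delta-\eta}$. On $\{t_*<\infty\}$, It\^o's formula and \eqref{eq:normal} give
\[
E\big[\,|Y_{t_*+s}-Y_{t_*}|^2\mid\mathcal F_{t_*}\big]\le(n+2Kd)s\le(n+\ell)s.
\]
Let $t_1=\eta^2/(2L^2(n+\ell))$, and note that $t_1\le d^2$. For each $s\le t_1$, Markov's inequality shows that $|Y_{t_*+s}-Y_{t_*}|<\eta/L$ with conditional probability at least $1/2$. In that event $Y_{t_*+s}\in G$. Thus
\[
\frac{t_1}{2}\,P(t_*\le Nd^2)\le\int_0^{Nd^2+t_1}P(Y_t\in G)\,dt\le2Nd^2e^{-\ell/8},
\]
and so $P(t_*\le Nd^2)\le8N(n+\ell)(Ld/\eta)^2e^{-\ell/8}$. Theorem~\ref{thm:compare} now gives \eqref{eq:lower}.

Under the two additional hypotheses, \eqref{eq:lower} implies $128L^2d^2T/(\sigma\ell)^2\ge\ell/16$, which is \eqref{eq:cube}. \hfill\qedsymbol

\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}

Let $Y$ be a $K$-diffusion with $K=n/(8\rho)$. Put $p=n/4>2$, $s=|x-z|$, $u=\max\{4\rho^2-s^2,0\}$ and $h(x)=u^p$. The function $h$ is twice continuously differentiable, and its gradient vanishes on $\partial S$. For $|b|\le K$ and $s\le2\rho$,
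\[
\tfrac12\Delta h+\langle b,\nabla h\rangle\le pu^{p-2}\big[2(p-1)s^2-(n-4K\rho)u\big]\le2p^2u^{p-2}(s^2-u).
\]
The right side is nonpositive when $s^2\le2\rho^2$. Otherwise $u\le2\rho^2$, and the right side is at most $(2\rho^2)^pn^2/(8\rho^2)$.

Dilation about $z$ by $\sqrt2$ maps the ball of radius $\sqrt2\rho$ into $S$ and moves its points by at most $\rho$. Since the density of $Y_0$ is $K$-log-Lipschitz,
\[
P(|Y_0-z|\le\sqrt2\rho)\le2^{-n/2}e^{K\rho}=2^{-n/2}e^{n/8}\le2^{-p}.
\]
It follows that $Eh(Y_0)\le(2\rho^2)^p+2^{-p}(4\rho^2)^p=2(2\rho^2)^p$.

On the target ball, $h\ge(3\rho^2)^p$. Apply It\^o's formula up to the earlier of the hitting time and $Nd^2$. The probability of hitting the target by time $Nd^2$ is then at most
\[
\left(2+\frac{Nn^2d^2}{8\rho^2}\right)\left(\frac23\right)^{n/4}\le N\left(\frac{nd}{\rho}\right)^2e^{-n/10}.
\]
Theorem~\ref{thm:compare} and the hypotheses give $128L^2\rho^2T/(\sigma n)^2\ge n/20$, as required. \hfill\qedsymbol

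\section{Proofs for the TAS-E Upper Bound}

Throughout this appendix the parameters are those of Theorem~\ref{thm:upper}. Since $\epsilon\le\sigma\ell$, we have $4\ell/\epsilon\le\beta\le5\ell/\epsilon$. Since $\epsilon\le Ld$, we also have $\beta Ld\ge4\ell$. Put
\[
\theta=\beta^2L^2\tau,\qquad\lambda=\frac{\tau}{16d^2}.
\]
The choice of $\tau$ gives
\begin{equation}\label{eq:params}
\theta\le\frac1{5120},\qquad20\theta^2=\lambda\ell^2,\qquad\tau\le d^2.
\end{equation}

\subsection{A Lemma on One Tournament}

Given $V_k=v$, let $a_v$ be the density of $X_{k+1}$ with respect to $P_\tau(v,\cdot)$. We compare it with the exponentially tilted density
\[
q_v(x)=\frac{e^{-\beta f(x)}}{P_\tau(e^{-\beta f})(v)}.
\]

\begin{lemma}\label{lem:tournament}
For every $v\in S$,
\[
\int\frac{a_v(x)^2}{q_v(x)}\,P_\tau(v,dx)\le1+20\theta^2.
\]
\end{lemma}

\noindent\textbf{Proof:} Let $X\sim P_\tau(v,\cdot)$ and $\xi=\beta(f(X)-Ef(X))$, and let $\xi'$ be an independent copy of $\xi$. By Lemma~\ref{lem:kernel}(iii), $Ee^{s\xi}\le e^{s^2\theta/2}$ for all $s$, and hence $E\xi^2\le\theta$.

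The error in the difference of the two sample means is $N(0,2\sigma^2/R)$. With $\Phi$ the standard normal distribution function, it follows that
\[
a:=a_v(X)=E[\psi(\xi'-\xi)\mid\xi],\qquad\psi(t)=2\Phi\big(t\sqrt{\pi/2}\big).
\]
Since $\psi(0)=\psi'(0)=1$ and $|\psi''|\le1$, we have $|a-(1-\xi)|\le(\xi^2+\theta)/2$. Also $|e^{-\xi}-(1-\xi)|\le\frac12\xi^2\max\{1,e^{-\xi}\}$. Put $t=|\xi|/\sqrt\theta$. Using $t^2+1/2\le e^t$, we get
\[
e^{\xi}(a-e^{-\xi})^2\le(\xi^2+\theta/2)^2e^{|\xi|}\le\theta^2e^{(2+\sqrt\theta)t}.
\]

Let $Z=Ee^{-\xi}\le e^{\theta/2}$, so that $q:=q_v(X)=e^{-\xi}/Z$. The quantity $E[a^2/q]-1$ is the variance of $a/q$ under the tilted distribution. It is at most the mean square deviation of $a/q$ from the constant $Z$. Therefore
\[
E[a^2/q]-1\le Z\,E\big[e^\xi(a-e^{-\xi})^2\big]\le2\theta^2\exp\left(\frac\theta2+\frac{(2+\sqrt\theta)^2}{2}\right)\le20\theta^2.
\]
This proves the lemma. \hfill\qedsymbol

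\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

TAS-E has $N=3k_*+1$ and $T=2Rk_*$, so the budget bounds follow from $\beta\le5\ell/\epsilon$. It remains to bound the probability of failure.

Let $\mu$ be the probability measure proportional to $e^{-\beta f}\zeta$, and write $\|\cdot\|$ for the norm of $L^2(\mu)$. We use the HWI inequality for log-concave measures (see \cite{OV} and \cite[Chapter 30]{Villani}). For a probability measure with Lipschitz density with respect to $\mu$, it states that $H\le W_2\sqrt I$. Here $H$, $W_2$ and $I$ are the relative entropy, the quadratic Wasserstein distance and the relative Fisher information, all with respect to $\mu$.

Let $g$ be positive and Lipschitz with $\int g\,d\mu=1$, and apply this inequality to the density $g^2/\|g\|^2$. We have $W_2\le d$ and $I=4\|\nabla g\|^2/\|g\|^2$. Under that density $1/g$ has mean $\|g\|^{-2}$, so Jensen's inequality gives $H\ge\ln\|g\|^2$. Hence
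\begin{equation}\label{eq:nash}
\|g\|\,\ln\|g\|^2\le2d\,\|\nabla g\|.
\end{equation}

Let $u_k$ be the density of $X_k$ with respect to $\mu$, and put $M_k=\|u_k\|^2$ and $m_k=\ln(M_k/2)$. Since $u_0\le e^{\beta Ld}$, we have $m_0\le\beta Ld$. We show that $m_k$ falls to about $\ell$ within $k_*$ iterations.

\vspace{2mm}
\noindent\emph{One iteration.} Let $(X,V)$ have distribution $\mu(dx)P_\tau(x,dv)$. Expectations below refer to this pair. By the symmetry of $P_\tau$, the conditional distribution of $X$ given $V=v$ is $q_v(x)P_\tau(v,dx)$. Define
\[
h(v)=E[u_k(X)\mid V=v],\qquad\mathcal E=E\big[(u_k(X)-h(V))^2\big]=M_k-E[h(V)^2].
\]
The point $V_k$ has density $h$ with respect to the distribution of $V$. Thus $(X_{k+1},V_k)$ has density $h(v)a_v(x)/q_v(x)$ with respect to the distribution of $(X,V)$, and
\[
u_{k+1}(X)=E\left[h(V)\frac{a_V(X)}{q_V(X)}\;\Big|\;X\right].
\]
By induction, each $u_k$ is positive and bounded. Jensen's inequality, Lemma~\ref{lem:tournament} and \eqref{eq:params} give
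\begin{equation}\label{eq:onestep}
M_{k+1}\le E\left[h(V)^2\frac{a_V(X)^2}{q_V(X)^2}\right]\le(1+\lambda\ell^2)(M_k-\mathcal E).
\end{equation}

\vspace{2mm}
\noindent\emph{A lower bound on $\mathcal E$.} We claim that
\begin{equation}\label{eq:energy}
\mathcal E\ge2\lambda m_k^2M_k\qquad\text{whenever }0\le m_k\le\beta Ld.
\end{equation}
In this range $2\lambda m_k^2\le\theta/8<1/4$, so we may assume that $\mathcal E\le M_k/4$.

Let $g=P_\tau h$, so that $g(X)=E[h(V)\mid X]$. Then $\int g\,d\mu=1$ and $\int gu_k\,d\mu=E[h(V)^2]=M_k-\mathcal E$. Expanding $\|g-u_k\|^2\ge0$ gives
\[
\|g\|^2\ge M_k-2\mathcal E\ge M_k/2.
\]
By Lemma~\ref{lem:kernel}(ii), $g$ is Lipschitz and
\[
\tau\|\nabla g\|^2\le E\operatorname{Var}(h(V)\mid X)\le E\big[(h(V)-u_k(X))^2\big]=\mathcal E.
\]
Substituting these two bounds into \eqref{eq:nash} gives $\mathcal E\ge\tau M_km_k^2/(8d^2)$, which is \eqref{eq:energy}.

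\vspace{2mm}
\noindent\emph{Iteration.} By \eqref{eq:onestep}, we always have $m_{k+1}\le m_k+\lambda\ell^2$. When $\ell\le m_k\le\beta Ld$, \eqref{eq:energy} improves this to
\begin{equation}\label{eq:decrease}
m_{k+1}\le m_k+\lambda\ell^2-2\lambda m_k^2\le m_k-\lambda m_k^2.
\end{equation}
Since $\ell+\lambda\ell^2\le2\ell\le\beta Ld$, it follows that $m_k\le\beta Ld$ for all $k$. It also follows that, once some $m_k$ is below $\ell$, every later one is at most $\ell+\lambda\ell^2$.

If $m_0,\ldots,m_{k_*}$ were all at least $\ell$, then \eqref{eq:decrease} would give $1/m_{k+1}\ge1/m_k+\lambda$ for $k<k_*$. This would imply $1/m_{k_*}>\lambda k_*\ge1/\ell$, a contradiction. Hence $m_{k_*}\le\ell+\lambda\ell^2$, and $M_{k_*}\le4e^\ell$ by \eqref{eq:params}.

Finally, $\int e^{-\beta f}d\zeta\ge\delta e^{-\beta y_\delta}$, so $\mu(f>y_\delta+\epsilon)\le e^{-\beta\epsilon}/\delta\le e^{-3\ell}$. By the Cauchy--Schwarz inequality,
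\[
P\big(f(X_{k_*})>y_\delta+\epsilon\big)\le\sqrt{M_{k_*}\,\mu(f>y_\delta+\epsilon)}\le2e^{-\ell}=2\delta.
\]
This completes the proof. \hfill\qedsymbol

\end{appendices}

\end{document}
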